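# Graph-Based Reductions for Cost-Bounded MDPs: One Cost Is Decidable, Two Are Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study reductions for cost-bounded reachability in finite Markov decision processes of which only the graph and the non-negative integer edge costs are known. A state $w$ is never worse than a state $v$ if, for all transition probabilities with the given support and all budgets, the maximal probability of reaching the target within budget is at least as large from $w$ as from $v$. We prove that this relation is undecidable with two costs, even if one cost counts steps and the other counts marked edges. The same holds for deciding whether two states are equivalent and whether an action can be pruned. Both the second cost and the choice of actions are needed: the relation is coNP-complete for Markov decision processes with one cost, and for Markov chains with any number of costs. With one cost, it also obeys a zero-one law and coincides with the never-worse relation for discounted reachability.

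## 1 Introduction

Markov decision processes (MDPs, for short) model systems in which a controller and chance take turns [2]. Many requirements on such systems involve a budget. For instance, a message should be delivered within $n$ steps and with at most $k$ retransmissions. Such *cost-bounded reachability* queries are well studied [8, 14], and model checkers support them with several costs at once [9]. Quantile and trade-off analyses solve them for many budgets in succession [9, 15].

It is therefore useful to simplify an MDP once, in a way that is valid for every budget. If the simplification depends only on the graph, it also applies when the probabilities are unknown. For unbounded reachability, such reductions are captured by the *never-worse relation* (NWR, for short) [3, 12]. Le Roux and Pérez characterised this relation combinatorially and proved it coNP-complete [12]. Engelen, Pérez and Rao showed that weights on the targets do not change its complexity, and that polynomial transition probabilities make it coETR-complete [5]. They also developed inference rules that under-approximate it. These results do not cover accumulated costs.

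**Our contribution.** We determine the complexity of the NWR for cost-bounded reachability, where the comparison must hold for all budgets. We work with *trivially parametric* MDPs: the support of each distribution is known, and the distributions are otherwise arbitrary and unrelated. Costs are non-negative integers.

| | one cost | two or more costs |
|---|---|---|
| Markov chains | coNP-complete | coNP-complete (Theorem 3) |
| MDPs | coNP-complete (Theorem 2) | **undecidable** (Theorem 1) |

The coNP lower bounds come from [12]. Our main result is the undecidability. It holds for inputs that contain no numbers at all, since the two costs can be the number of steps and the number of marked edges. It follows that, with two costs, no effective system of inference rules is both sound and complete (Corollary 2).

The proof faces two obstacles. First, costs only accumulate and a larger budget never hurts, so budgets cannot be tested like counters. Second, the NWR must survive every choice of probabilities, including those that make a cheat in a simulation almost impossible to catch. We therefore arrange that $v$ can play flawlessly exactly when a given Turing machine halts. At the relevant budgets $w$ must make one mistake, but it may choose where. If the machine does not halt, $w$ places its mistake where $v$ makes one too, so the probability of that mistake is irrelevant.

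With one cost, the relation is well behaved. If $v$ is ever better than $w$, then for a suitable budget their values can be made arbitrarily close to $1$ and $0$. Moreover, one and the same relation is exact for cost-bounded reachability and for every discount factor, and it is sound for every non-increasing utility of the cost.

**Related work.** Percentile queries [14] and qualitative problems for MDPs with counters [1] are known to be undecidable when updates of both signs are allowed. With non-negative costs, each single query is decidable [14].

Our reduction starts from the classical game for verifying a computation table [4], in a form close to the existential countdown games of Jančar, Osička and Sawa [10]. Storing control information in counter values is familiar from robot games [13]. The imitation argument is similar in spirit to defender's forcing [11]. Our potentials for one cost are a quantitative version of the drift partitions of [12], and we also use that paper's idea of following paths of high value.

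## 2 Preliminaries

Vectors are compared componentwise. Paths may repeat vertices unless they are called simple. A *sink* is a vertex with no outgoing edge.

### 2.1 Stochastic models

**Definition 1 (MDPs with costs).** A *(trivially parametric) MDP with $d$ costs* consists of:

- a finite directed graph $(V,E)$, whose vertices are partitioned into *states* and *nature vertices*, with every sink a state;
- a sink $\mathit{fin}$;
- a cost function $c:E\to\mathbb N^d$, encoded in binary.

It is a *Markov chain* if every state has at most one outgoing edge. It is a *marked MDP* if $d=2$ and every edge has cost $(1,0)$ or $(1,1)$. Edges of the latter kind are *marked*.

To obtain the usual presentation with actions, view a nature vertex as a state with one action, and view an edge leaving a state as an action with one successor. Each edge then becomes one transition.

**Definition 2 (Valuations and strategies).** A *valuation* $\mathsf{val}$ assigns to each nature vertex a distribution over its outgoing edges in which every edge has positive probability. A *strategy* maps each path ending in a non-sink state to an edge leaving that state.

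A valuation, a strategy and an initial vertex induce a probability measure on maximal paths, which we call *runs*. The cost of a path is the sum of the costs of its edges.

**Definition 3 (Value of a vertex).** For $u\in V$ and a *budget* $n\in\mathbb Z^d$, the value $\mathrm P^*_{\mathsf{val}}(u,n)$ is the supremum, over all strategies, of the probability that a run from $u$ reaches $\mathit{fin}$ with cost at most $n$.

This is a reachability value in the finite MDP that records the remaining budget. Hence the supremum is attained, and randomised strategies do not increase it [2]. The value is non-decreasing in $n$, and it is zero for $n\notin\mathbb N^d$. For a non-sink $u$, it satisfies the Bellman equation

$$
\mathrm P^*_{\mathsf{val}}(u,n)=
\begin{cases}
\max_{(u,u')\in E}\ \mathrm P^*_{\mathsf{val}}(u',n-c(u,u')) & \text{if $u$ is a state,}\\[2pt]
\sum_{(u,u')\in E}\mathsf{val}(u,u')\,\mathrm P^*_{\mathsf{val}}(u',n-c(u,u')) & \text{otherwise.}
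\end{cases}
\tag{1}
$$

### 2.2 The never-worse relation

**Definition 4 (Never-worse relation with costs).** A non-empty set $W\subseteq V$ is *never worse* than $v\in V$, written $v\trianglelefteq W$, if

$$
\forall\,\mathsf{val}\ \ \forall n\in\mathbb N^d\ \ \exists w\in W:\quad \mathrm P^*_{\mathsf{val}}(v,n)\le \mathrm P^*_{\mathsf{val}}(w,n).
$$

We write $v\trianglelefteq w$ for $v\trianglelefteq\{w\}$, and $v\sim w$ if both $v\trianglelefteq w$ and $w\trianglelefteq v$.

If all costs are zero, this is the relation of Le Roux and Pérez. Deciding it is coNP-hard already for Markov chains [12, Theorem 4].

*Example 1.* Let $v$ have a single edge, of cost $2$, to $\mathit{fin}$. Let $w$ be a nature vertex with a self-loop and an edge to $\mathit{fin}$, both of cost $1$. Without budgets, both have value $1$ and could be merged. With budgets they are incomparable: $w$ is better for $n=1$, and $v$ is better for $n=2$.

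## 3 The Undecidability of the NWR with Two Costs

In this section, we prove our main result.

**Theorem 1.** *Given a marked MDP and two states $v,w$, determining whether $v\trianglelefteq w$ is undecidable. More precisely, it is $\Pi^0_1$-complete. This holds even if every cycle contains a nature vertex with an edge to $\mathit{fin}$.*

The last condition says that there are no end components to contract. Adding zero costs extends the undecidability to every $d\ge2$.

### 3.1 Derivation systems

A *derivation system* consists of a finite set $Q$ of symbols, two distinct symbols $o,h\in Q$, and finitely many *rules*

$$R=(q;\ q_0,k_0;\ q_1,k_1),\qquad q,q_0,q_1\in Q,\quad k_0,k_1\in\{1,2\}.$$

We call $q$ the *head* of $R$. The *derivable* triples are defined inductively:

- $(o,0,0)$ is derivable;
- if $(q_i,t,j-k_i)$ is derivable for both $i=0$ and $i=1$, then $R$ derives $(q,t+1,j)$.

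Every derivable triple $(q,t,j)$ satisfies $t\le j\le 2t$. The system *accepts* if some triple $(h,t,j)$ is derivable.

**Lemma 1.** *From a Turing machine one can compute a derivation system that accepts if and only if the machine halts on the empty tape.*

The proof is a standard encoding and is given in the appendix.

We make two assumptions, without loss of generality. First, $h$ is the head of exactly one rule $I$ and occurs nowhere else. To ensure this, add a fresh symbol $h'$ and the rule $(h';h,1;h,1)$, and use $h'$ in place of $h$. Second, every rule other than $I$ is present in two copies, which we treat as different rules. Thus a derivation never needs to use the same rule twice in a row.

### 3.2 From derivation systems to marked MDPs

Fix such a system. We now build a marked MDP with two distinguished states $v$ and $w$.

**Labels.** Choose pairwise distinct powers of $3$, namely one number $\varphi$ and, for each rule $R$, three numbers $\alpha_R,\beta_{R,0},\beta_{R,1}$. These numbers and $0$ are the *labels*. Let $K$ be an integer greater than twice the largest label. By uniqueness of ternary expansions, labels satisfy

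$$\lambda_1+\lambda_2\equiv\lambda_3+\lambda_4 \pmod K\quad\Longrightarrow\quad\{\lambda_1,\lambda_2\}=\{\lambda_3,\lambda_4\}.\tag{2}$$

The labels $0,\varphi,\alpha_R,\beta_{R,0},\beta_{R,1}$ are *valid at $R$*.

Labels will be stored in the remaining budget of marks, modulo $K$. Intuitively, $\alpha_R$ says that the controller is following a derivation. The label $\beta_{R,i}$ says that it still owes a mistake if outcome $i$ occurs. The labels $0$ and $\varphi$ say that it has no obligation.

**Nature vertices.** We call the nature vertices *dice*. Their outgoing edges are unmarked.

- Each rule $R$ is a die with edges to three states $(R,0)$, $(R,1)$ and $(R,\mathsf{chk})$. We refer to these as the outcomes $0$, $1$ and $\mathsf{chk}$. If $R\neq I$, there is also an edge to $\mathit{fin}$.
- The die $\mathsf{loop}$ has edges to $\mathit{fin}$ and to a state $g$.
- The die $\mathsf{end}$ has edges to $\mathit{fin}$ and to a sink $\mathit{fail}$. We put $\alpha_{\mathsf{end}}=0$.

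**Moves.** A *move of size $(x,y)$* is a path from a state to a die that has $x-1$ edges, exactly $y$ of which are marked. Its inner vertices are fresh states. Together with the edge next taken from the die, it costs $(x,y)$.

Let $L=8K$. For $0\le b\le 3K$, a *$b$-move* is a move of size $(L-b,b)$. For labels $\lambda,\lambda'$, *installing $\lambda\to\lambda'$* means adding one $b$-move for every $b\in[0,3K]$ with $b\equiv\lambda-\lambda'\pmod K$. These moves have *type* $\lambda\to\lambda'$.

Consider a rule $R=(q;q_0,k_0;q_1,k_1)$ and $i\in\{0,1\}$. Let $D$ range over the rules other than $R$ with head $q_i$, and also over $\mathsf{end}$ if $q_i=o$. We add the following moves from $(R,i)$ to $D$.

- **(M1)** A single $b$-move with $b=k_iK+\alpha_R-\alpha_D$. We call it *honest* and give it the type $\alpha_R\to\alpha_D$.
- **(M2)** If $D$ is a rule, we install $\beta_{R,i}\to\beta_{D,0}$ and $\beta_{R,i}\to\beta_{D,1}$.
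- **(M3)** We install $\lambda\to0$ for every label $\lambda\notin\{\alpha_R,\beta_{R,i}\}$.

The remaining moves are as follows.

- **(M4)** From $(R,\mathsf{chk})$ to $\mathsf{loop}$, we install $\lambda\to0$ for every $\lambda$ valid at $R$.
- **(M5)** From $g$ to $\mathsf{loop}$, we install $0\to0$.
- **(M6)** From $v$ to $I$, there is one move, of size $(5L,K)$.
- **(M7)** From $w$ to $I$, there is a move $m_{\ell,e}$ of size $(5L+\ell-e,\ K+e)$ for all integers $0\le\ell<L$ and $-K\le e\le L+K$, with one exception. We omit $m_{0,e}$ whenever $(\alpha_I-e)\bmod K\in\{0,\varphi,\alpha_I\}$.

All these sizes satisfy $x-1\ge\max(y,2)$, so the paths exist. The die $I$ lies on no cycle, and every other die has an edge to $\mathit{fin}$. Every cycle passes through a die, so the last condition of Theorem 1 holds.

Moves of type $0\to0$ are *idle*. Whenever a state other than $v,w$ has a move to a die, it also has idle $b$-moves to that die for $b=0,K,2K,3K$.

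### 3.3 Positions

Fix a budget. The *residual* at a visit to a die is the budget minus the sizes of all moves made so far. The run is *alive* there if the residual is non-negative. A run that reaches $\mathit{fin}$ is within budget exactly when it is alive at its last die.

Each $b$-move lowers the sum of the two components of the residual by $L$. We write $\langle t,y\rangle$ for the residual $(Lt-y,\ y)$, and call it a *position* with *residue* $y\bmod K$. A $b$-move turns $\langle t,y\rangle$ into $\langle t-1,y-b\rangle$. From $\langle t,y\rangle$, a run stays alive for at most $t$ more moves. It stays alive for $t$ more moves only if these lead to $\langle0,0\rangle$.

We say that $\langle t,y\rangle$ is *balanced* if $0\le y\le3Kt$. Balanced positions are alive.

**Lemma 2.** *Suppose a run is at a die in position $\langle t,y\rangle$, with $t\ge1$.*

1. *Suppose the residue is a label $\mu$, and a move of type $\lambda\to\lambda'$ changes it into a different label $\mu'$. Then $(\lambda,\lambda')=(\mu,\mu')$.*
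2. *Suppose the position is balanced, has residue $\lambda$, and $\lambda\to0$ is installed for the next move. Then the controller can stay alive for $t$ more moves, whichever dice it is to visit.*
3. *Suppose the position is balanced and $t\ge2$. Then some idle move leads to a balanced position with the same residue. In particular, from any balanced position the controller can stay alive for $t-1$ more moves.*
4. *Suppose the die is a rule $R$, the outcome is $\mathsf{chk}$, and the run is alive $t$ moves later. Then the position is balanced and its residue is valid at $R$.*

*Proof.* (1) We have $\mu+\lambda'\equiv\mu'+\lambda$ and $\mu\ne\mu'$. Apply (2).

(2) Write $y=Kj+\lambda$ and let $y'=\min(Kj,3K(t-1))$. Then $b=y-y'$ lies in $[0,3K]$ and is congruent to $\lambda$. This move leads to a balanced position with residue $0$. Since $0\to0$ is always installed, the argument can be repeated.

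(3) Take $b=\min(3K,K\lfloor y/K\rfloor)$. Then $y-b$ is non-negative and equals $y-3K$ or $y\bmod K$. Both are at most $3K(t-1)$.

(4) The numbers $b$ of the next $t$ moves sum to $y$, so $0\le y\le3Kt$. The first move comes from (M4) and the others from (M5). Hence $y$ is congruent to a label valid at $R$. ∎

### 3.4 Correctness of the reduction

We first show that a derivation gives $v$ an advantage.

**Lemma 3.** *If the system accepts, then $v\not\trianglelefteq w$.*

*Proof.* Let $(h,t,j)$ be derivable. Then $t\ge1$. Take the budget

$$n=(5L,K)+\langle t,Kj+\alpha_I\rangle,$$

and any valuation in which every die other than $I$ leads to $\mathit{fin}$ with probability $1/2$.

A run from $v$ or $w$ is alive at no more than $t$ dice after $I$. It arrives alive at the $k$-th of them with probability at most $2^{1-k}$. Thus every strategy succeeds with probability at most $1-2^{-t}$. Equality holds exactly when every run of the strategy that does not go to $\mathit{fin}$ earlier arrives alive at a $t$-th die after $I$. We call such a strategy *perfect*. Since values are attained, it suffices to show that $v$ has a perfect strategy and $w$ does not.

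*From $v$.* The controller follows the derivation with honest moves. It arrives at each rule $R$ in a position $\langle s,Kj'+\alpha_R\rangle$ such that $R$ derives $(q,s,j')$, where $q$ is the head of $R$. This position is balanced because $s\ge1$ and $0\le j'\le2s$.

After outcome $i\in\{0,1\}$, the triple $(q_i,s-1,j'-k_i)$ is derivable. If $s>1$, the controller moves to a rule other than $R$ that derives it. If $s=1$, the triple is $(o,0,0)$, and the honest move to $\mathsf{end}$ leads to $\langle0,0\rangle$. After outcome $\mathsf{chk}$, the controller uses (M4) and Lemma 2(2). This strategy is perfect.

*From $w$.* A first move with $\ell>0$ leaves too little budget for $t$ more moves. A first move with $\ell=0$ reaches $I$ in a position $\langle t,y\rangle$ whose residue is not in $\{0,\varphi,\alpha_I\}$, by the exception in (M7).

We show by induction on $s$ that a strategy is not perfect if one of its runs reaches a die $D\ne\mathsf{loop}$ in a position $\langle s,y\rangle$ with residue outside $\{0,\varphi,\alpha_D\}$.

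If $s=0$, then $y\ne0$ and the run is not alive. So let $s\ge1$. If $D=\mathsf{end}$, the run can go to $\mathit{fail}$ before its $t$-th die. If $D$ is a rule at which the residue is not valid, apply Lemma 2(4).

Otherwise the residue is $\beta_{D,i}$ for some $i$, and we consider outcome $i$. If $(D,i)$ is a sink, we are done. If not, the strategy moves to some die $D'\neq\mathsf{loop}$. The only moves from $(D,i)$ whose type starts with $\beta_{D,i}$ are those of (M2). By Lemma 2(1), the new residue is therefore outside $\{0,\varphi,\alpha_{D'}\}$, and the induction hypothesis applies. ∎

For the converse we compare runs one by one, so the valuation plays no role.

**Lemma 4.** *If the system does not accept, then $v\trianglelefteq w$.*

*Proof.* Fix a budget $n$ and a strategy $\sigma$ from $v$. We construct a strategy $\tau$ from $w$ that, after the same outcomes, always moves to the same die as $\sigma$. We choose the sizes of its moves so that $\tau$ is alive whenever $\sigma$ is. Corresponding runs have the same probability under every valuation, so this proves the lemma.

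Let $(x,y)=n-(5L,K)$ be the residual of $\sigma$ at $I$, and write $x+y=Lt+r$ with $0\le r<L$. Since $I$ has no edge to $\mathit{fin}$, we may assume that $x,y\ge0$ and $t\ge1$. After $I$, the strategy $\sigma$ stays alive for at most $t$ moves.

**Case 1: $x<5Kt$.** Each $b$-move uses at least $5K$ steps. So $\sigma$ stays alive for at most $t_0=\lfloor x/(5K)\rfloor<t$ moves. Moreover, $y>3Kt$. The strategy $\tau$ starts with $m_{1,1}$, which leaves $(x,y-1)$. It then uses only idle moves of size $(5K,3K)$, and stays alive for $t_0$ of them.

**Case 2: $x\ge5Kt$, and either $r>0$ or $y\not\equiv\alpha_I \pmod K$.** Put $y_0=\min(y,3Kt)$. Since $y-r=Lt-x\le3Kt$, we have $y-r\le y_0\le y$.

For each $\lambda\in\{0,\varphi\}$, choose $y_\lambda\in[0,3Kt]$ with residue $\lambda$ and $|y_\lambda-y_0|\le K$. Then $e_\lambda=y-y_\lambda$ lies in $[-K,L+K]$. If the move $m_{r,e_\lambda}$ exists, it leads to the balanced position $\langle t,y_\lambda\rangle$.

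At least one of these two moves exists. Indeed, if both were omitted, then $r=0$ and there would be labels $\mu,\mu'$ with

$$\alpha_I-y\equiv\mu,\qquad\alpha_I-y+\varphi\equiv\mu'\pmod K.$$

Then $\mu+\varphi\equiv\mu'+0$, and (2) gives $\mu=0$. This contradicts $y\not\equiv\alpha_I$.

Both $0\to0$ and $\varphi\to0$ are installed after every outcome of $I$. By Lemma 2(2), $\tau$ stays alive for $t$ moves.

**Case 3: $x\ge5Kt$, $r=0$ and $y\equiv\alpha_I\pmod K$.** Say that a history of $\sigma$ makes a *false claim* if it ends at a rule $R$, with head $q$, in a balanced position $\langle s,Kj+\alpha_R\rangle$ such that $(q,s,j)$ is not derivable. Since $0<\alpha_R<K$, such a position satisfies

$$s\ge1\qquad\text{and}\qquad0\le j\le3s-1.\tag{3}$$

The history ending at $I$ makes a false claim, because the system does not accept.

At a false claim, choose an outcome $i$ such that $(q_i,s-1,j-k_i)$ is not derivable. Suppose that after this outcome $\sigma$ moves to a rule $R'$, and arrives in a balanced position whose residue is valid at $R'$. Since $R'\ne R$, the label $\alpha_R$ is not valid at $R'$. By Lemma 2(1), the move is therefore honest, and the new history again makes a false claim.

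We repeat this for as long as possible. As $s$ decreases each time, we obtain a finite sequence of false claims, each with a chosen outcome. We call it the *spine*.

*On the spine.* Whenever $\sigma$ is at $R$ in position $\langle s,Kj+\alpha_R\rangle$ and the chosen outcome is $i$, we let $\tau$ be in position

$$\langle s,\ Kj+\beta_{R,i}\rangle.$$

This position is balanced by (3). At $I$, it is reached by $m_{0,e}$ with $e=\alpha_I-\beta_{I,i}$, which is not omitted. The next such position, at $R'$ with chosen outcome $i'$, is reached by the move of (M2) with $b=k_iK+\beta_{R,i}-\beta_{R',i'}$.

*Leaving the spine.* If the outcome is $\mathit{fin}$, then $\tau$ is within budget. If it is $1-i$ or $\mathsf{chk}$, then $\beta_{R,i}\to0$ is installed, by (M3) or (M4). By Lemma 2(2), $\tau$ then stays alive for $s$ more moves, which is the most that $\sigma$ can do.

*At the end of the spine.* It remains to consider the chosen outcome $i$ at the last false claim, where $\sigma$ is at $R$ in position $\langle s,Kj+\alpha_R\rangle$. If $(R,i)$ is a sink, there is nothing to prove. So suppose $\sigma$ moves to a die $D$.

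Let $s=1$. If $\sigma$ were alive at $D$, its position would be $\langle0,0\rangle$. By Lemma 2(1), its move would be the honest move to $\mathsf{end}$. Then $q_i=o$ and $j=k_i$, contrary to the choice of $i$. So $\sigma$ is not alive at $D$.

Let $s\ge2$. By Lemma 2(3), $\tau$ can make an idle move to $D$ and arrive in a balanced position $\langle s-1,y'\rangle$ with residue $\beta_{R,i}$. In particular, it is alive at $D$. This settles the case $D=\mathsf{end}$ and the outcome $\mathit{fin}$. Suppose then that $D$ is a rule, so that $D\ne R$.

- After outcome $0$ or $1$, the type $\beta_{R,i}\to0$ is installed by (M3). So $\tau$ stays alive for the maximal number $s-1$ of further moves.
- After outcome $\mathsf{chk}$, $\tau$ stays alive for $s-2$ further moves, by Lemma 2(3). Since the spine has ended, the position of $\sigma$ at $D$ is unbalanced or has a residue that is not valid at $D$. By Lemma 2(4), $\sigma$ stays alive for at most $s-2$ further moves.

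Thus $\tau$ is alive whenever $\sigma$ is. ∎

*Proof of Theorem 1.* By Lemmas 1, 3 and 4, we have $v\trianglelefteq w$ if and only if the given machine does not halt. This proves $\Pi^0_1$-hardness.

For membership, fix a budget. The number of steps is then bounded, so each value is the maximum of finitely many computable polynomials in the probabilities. Hence, if $v\not\trianglelefteq w$, there is a rational counterexample. It can be found by enumerating budgets and rational valuations. ∎

## 4 The Complexity of the Decidable Cases

We now show that removing either the second cost or the choice of actions brings the problem down to coNP. Cycles of cost zero are allowed throughout.

### 4.1 MDPs with one cost

Let $d=1$. A *utility* is a non-increasing function $U:\mathbb N\to[0,1]$. A run that reaches $\mathit{fin}$ with cost $k$ receives payoff $U(k)$, and all other runs receive $0$. We write $\mathrm{Rew}^U_{\mathsf{val}}(u)$ for the supremum of the expected payoff from $u$. We write $v\trianglelefteq_UW$ if, for every valuation, some $w\in W$ has $\mathrm{Rew}^U_{\mathsf{val}}(v)\le\mathrm{Rew}^U_{\mathsf{val}}(w)$.

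Budgets correspond to utilities with values in $\{0,1\}$. Discounted reachability corresponds to $U(k)=\lambda^k$ with $0<\lambda<1$.

For $\Phi:V\to\mathbb R$, the *reduced cost* of an edge $(u,u')$ is $c(u,u')+\Phi(u')-\Phi(u)$. We call an edge *negative*, *tight* or *positive* according to the sign of its reduced cost. A vertex is *risky* if it has a negative outgoing edge. Along a path from $u$ to $u'$, the reduced costs sum to the cost of the path plus $\Phi(u')-\Phi(u)$.

**Definition 5 (Potentials and separators).** A *potential* for $(v,W)$ is a function $\Phi:V\to\mathbb R$ such that:

- $\Phi(\mathit{fin})=0$, and $\Phi(v)<\Phi(w)$ for all $w\in W$;
- every risky vertex is a nature vertex and has a positive outgoing edge.

It is a *separator* if some simple path from $v$ to $\mathit{fin}$ uses only tight edges and visits no risky vertex.

**Theorem 2.** *Consider an MDP with one cost, a vertex $v$ and a non-empty set $W$. Fix any strictly decreasing utility $U_0$. The following are equivalent.*

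1. *$v\trianglelefteq W$.*
2. *$v\trianglelefteq_{U_0}W$.*
3. *$v\trianglelefteq_UW$ for every utility $U$.*
4. *There is no separator for $(v,W)$.*

*Deciding these conditions is coNP-complete. If they fail, there is a budget $n$ such that, for every $\varepsilon>0$, some valuation satisfies*

$$\mathrm P^*_{\mathsf{val}}(v,n)\ge1-\varepsilon\quad\text{and}\quad\mathrm P^*_{\mathsf{val}}(w,n)\le\varepsilon\ \text{ for all }w\in W.\tag{4}$$

We first turn separators into valuations.

**Lemma 5.** *If $\Phi$ is a separator, then $n=\Phi(v)$ is a natural number, and (4) can be achieved for every $\varepsilon>0$.*

*Proof.* Let $\gamma$ be the path from Definition 5. Its cost is $\Phi(v)$. At each nature vertex of $\gamma$, select the edge of $\gamma$. At each risky vertex, select a positive edge, and let $\delta>0$ be a lower bound on the reduced costs of these positive edges. Give every selected edge probability at least $1-\eta$. Following $\gamma$ shows that $\mathrm P^*_{\mathsf{val}}(v,n)\ge1-|V|\eta$.

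Consider a run from $w\in W$ that reaches $\mathit{fin}$ with cost at most $n$. Its reduced costs sum to at most $n-\Phi(w)<0$. So it takes an unselected edge at some risky vertex. Moreover, the reduced costs of each of its prefixes sum to less than $\max\Phi$.

Choose an integer $k\geq 1$ with $k\delta\ge\max\Phi$. The run must take an unselected edge at one of its first $k$ visits to risky vertices, since otherwise some prefix would have sum at least $k\delta$. Under any strategy, this event has probability at most $k\eta$. It remains to take $\eta$ small enough. ∎

For the converse, we use an intermediate notion. A potential $\Phi$ is a *weak separator* if there is a set $Y\ni v$ with the following properties.

- **(W1)** Every vertex of $Y$ has a path to $\mathit{fin}$ with no positive edge.
- **(W2)** Every edge leaving $Y$ has reduced cost greater than $\Phi(v)$.

Note that (W1) implies $\Phi(v)\ge0$. Hence, by (W2), a path with no positive edge cannot leave $Y$.

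The idea of the next lemma is to assign to each vertex the budget it needs to attain a fixed value.

**Lemma 6.** *If $v\not\trianglelefteq_UW$ for some utility $U$, then there is a weak separator.*

*Proof.* Fix a valuation under which $v$ is strictly better than every $w\in W$. By monotone convergence, this remains true if we set $U$ to zero beyond a sufficiently large cost. Extend $U$ to $\mathbb R$ by linear interpolation, with $U(z)=U(0)$ for $z<0$.

For $m\in\mathbb R$, let $F_u(m)$ be the optimal expected payoff from $u$ when reaching $\mathit{fin}$ with cost $k$ pays $U(k-m)$. Each $F_u$ is continuous and non-decreasing, and it vanishes for sufficiently negative $m$. These functions satisfy the equations (1). Their limits $x_u=\lim_{m\to\infty}F_u(m)$ satisfy the same equations without costs.

Choose $\theta$ with $\max_{w\in W}F_w(0)<\theta<F_v(0)$. By avoiding countably many values, we can ensure that no $x_u$ equals $\theta$ and that no $F_u$ equals $\theta$ on a non-trivial interval.

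Let $Y=\{u\mid x_u>\theta\}$. This set contains $v$, and it contains $\mathit{fin}$ because $F_{\mathit{fin}}\ge F_v$. For $u\in Y$, let $m_u$ be the unique solution of $F_u(m_u)=\theta$. Define

$$\Phi(u)=\begin{cases}m_u-m_{\mathit{fin}}&\text{if }u\in Y,\\ B-x_u&\text{otherwise,}\end{cases}$$

where $B$ is a constant. We have $m_v<0<m_w$ for all $w\in W\cap Y$. So, for large $B$, we get that $\Phi(v)<\Phi(w)$ for all $w\in W$, that (W2) holds, and that all edges leaving $Y$ are positive.

*Risky vertices.* For $u\in Y$, the reduced cost of an edge $(u,u')$ has the same sign as

$$\theta-F_{u'}(m_u-c(u,u')).\tag{5}$$

By (1), $\theta=F_u(m_u)$ is the maximum of the subtracted terms if $u$ is a state, and an average of them with positive weights otherwise. So a state in $Y$ has no negative edge, and a nature vertex in $Y$ with a negative edge also has a positive one.

For $u\notin Y$, a negative edge $(u,u')$ implies $x_{u'}>x_u$. Then $u$ is a nature vertex and has a successor $u''$ with $x_{u''}<x_u$. The edge $(u,u'')$ is positive. Hence $\Phi$ is a potential.

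*Condition (W1).* Suppose it fails. Then the graph of non-positive edges has a bottom strongly connected component $Z\subseteq Y$ with $\mathit{fin}\notin Z$. All edges leaving $Z$ are positive. Every non-positive edge inside $Z$ lies on a cycle of such edges. The reduced costs along a cycle sum to its cost, which is non-negative, so these edges are tight. Thus no edge inside $Z$ is negative.

Start at $u\in Z$ with argument $m_u$, and subtract costs from the argument along the run. While the run stays in $Z$, its argument at a vertex $z$ is at most $m_z$. When it first leaves $Z$, along an edge $(z,z')$, its optimal continuation value is therefore at most $F_{z'}(m_z-c(z,z'))$. By (5), each of these finitely many numbers is below $\theta$. Runs that never leave $Z$ receive $0$. Hence $F_u(m_u)<\theta$, a contradiction. ∎

**Lemma 7.** *If there is a weak separator, then there is a separator.*

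*Proof.* Fix $Y$ and the sign of every edge. The remaining requirements on $\Phi$ are linear equations and strict inequalities with integer coefficients. We may therefore assume that all values of $\Phi$ are multiples of $1/N$, for some positive integer $N$.

Let $X$ be the set of vertices that can reach a risky vertex along a possibly empty path of non-positive edges. If $v\notin X$, a simple path given by (W1) shows that $\Phi$ is a separator. Otherwise, lower $\Phi$ by $1/N$ on $X$. We claim that the result is again a weak separator, with the same $Y$.

The only reduced costs that decrease belong to edges entering $X$ from outside. These edges were positive, so no new negative edge appears. Risky vertices lie in $X$, so they keep their positive edges. Since $\mathit{fin}\notin X$ and $v\in X$, the new function is a potential. Condition (W2) is preserved, because $\Phi(v)$ drops by $1/N$ and no reduced cost drops by more.

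For (W1), a path of non-positive edges from $Y\setminus X$ never enters $X$, so it is unchanged. Now let $u\in Y\cap X$. For the old potential, consider the paths of non-positive edges from $u$ that end with a negative edge. Their reduced costs sum to at least $\min\Phi-\max\Phi$, so we can choose one with the largest number of negative edges. Its last vertex lies in $Y\setminus X$, and all earlier vertices lie in $X$. Only the reduced cost of its last edge changes, and that edge remains non-positive. From the last vertex we continue to $\mathit{fin}$ as before. This proves the claim.

Each repetition lowers $\Phi(v)$ by $1/N$, and $\Phi(v)$ stays non-negative. So the process ends with a separator. ∎

*Proof of Theorem 2.* Condition 3 implies conditions 1 and 2. By Lemmas 6 and 7, condition 4 implies condition 3.

If there is a separator, Lemma 5 gives (4), so condition 1 fails. Under the same valuation,

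$$\mathrm{Rew}^{U_0}_{\mathsf{val}}(v)\ge(1-\varepsilon)U_0(n)\quad\text{and}\quad\mathrm{Rew}^{U_0}_{\mathsf{val}}(w)\le\varepsilon+U_0(n+1)\ \text{ for all }w\in W.$$

For small $\varepsilon$, condition 2 therefore fails as well.

The existence of a separator is in NP: guess the path and the sign of each edge, and check the resulting system by linear programming. The lower bound holds already with zero costs [12]. ∎

As a consequence, the relation even handles several simultaneous bounds, provided they concern the same cost.

**Corollary 1.** *Suppose $v\trianglelefteq w$ in an MDP with one cost. Fix a valuation, a strategy $\sigma$ from $v$, and $N\in\mathbb N$. There is a single randomised strategy from $w$ that is at least as likely as $\sigma$ to reach $\mathit{fin}$ within each of the budgets $0,\dots,N$.*

*Proof.* For finitely many reachability objectives in a finite MDP, the vectors of lower bounds achievable by randomised strategies form a closed convex set [7]. This set is also downward closed. Apply this to the budgets $0,\dots,N$ from $w$.

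If the vector of $\sigma$ lay outside the set, it could be strictly separated from it by weights $a_0,\dots,a_N\ge0$ with sum $1$. The utility $U(k)=\sum_{n\ge k}a_n$ would then contradict condition 3 of Theorem 2. ∎

### 4.2 Markov chains with any number of costs

With two costs, the zero-one law (4) fails even for Markov chains.

*Example 2.* Let $z$ be a nature vertex with two paths to $\mathit{fin}$, of costs $(1,0)$ and $(0,1)$. Let $w_1$ and $w_2$ lead to $z$ at costs $(1,0)$ and $(0,1)$, respectively. Let $v$ lead to $\mathit{fin}$ at cost $(1,1)$. At budget $(1,1)$, the value of $v$ is $1$, while the values of $w_1$ and $w_2$ are positive and sum to $1$. So $v\not\trianglelefteq\{w_1,w_2\}$. However, whenever $v$ has positive value, one of $w_1,w_2$ has value at least $1/2$.

There is nevertheless a simple characterisation. Let $\gamma$ be a simple path from $v$ to $\mathit{fin}$. For a vertex $u$ on $\gamma$, let $c_\gamma(u)$ be the cost of the prefix ending in $u$.

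An *escape from $w$* is a possibly empty path from $w$ on which no vertex, except perhaps the last, lies on $\gamma$. Its last vertex $u$ must satisfy one of the following:

- $u$ cannot reach $\mathit{fin}$;
- $u$ lies on $\gamma$, and the cost of the path exceeds $c_\gamma(u)$ in some component.

**Theorem 3.** *In a Markov chain with any number of costs, $v\not\trianglelefteq W$ if and only if there is a simple path $\gamma$ from $v$ to $\mathit{fin}$ for which every $w\in W$ has an escape. Deciding whether $v\trianglelefteq W$ is coNP-complete, for each fixed $d\geq1$ and also when $d$ is part of the input.*

*Proof.* Suppose that $\theta=\mathrm P^*_{\mathsf{val}}(v,n)>\mathrm P^*_{\mathsf{val}}(w,n)$ for all $w\in W$. Call a pair $(u,m)$ *good* if $\mathrm P^*_{\mathsf{val}}(u,m)\ge\theta$.

Some path from $v$ to $\mathit{fin}$ passes only through good pairs of vertex and remaining budget. Otherwise, every successful run would meet a pair that is not good. Only finitely many values occur for $m\le n$, so stopping at the first such pair would give $\mathrm P^*_{\mathsf{val}}(v,n)<\theta$.

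Removing cycles from this path can only increase the remaining budgets. We thus obtain a simple path $\gamma$ such that $(u,n-c_\gamma(u))$ is good for every $u$ on $\gamma$. If some $w\in W$ had no escape, a run from $w$ would almost surely hit $\gamma$. It would first do so at a vertex $u$ with cost at most $c_\gamma(u)$. This gives $\mathrm P^*_{\mathsf{val}}(w,n)\ge\theta$, a contradiction.

Conversely, fix $\gamma$ and an escape from each $w\in W$. Let $n$ be the cost of $\gamma$. Use uniform distributions at nature vertices off $\gamma$, and give the edges of $\gamma$ probability at least $1-\eta$. Each escape is then followed with probability at least some $p>0$ that does not depend on $\eta$. After an escape, the run either cannot reach $\mathit{fin}$, or exceeds the budget if it follows the rest of $\gamma$. Hence

$$\mathrm P^*_{\mathsf{val}}(v,n)\ge1-|V|\eta,\qquad\mathrm P^*_{\mathsf{val}}(w,n)\le1-p\,(1-|V|\eta).$$

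For small $\eta$, this shows that $v\not\trianglelefteq W$.

Given $\gamma$, escapes can be detected in polynomial time. Delete all outgoing edges of the vertices of $\gamma$. Escapes of the first kind are found by graph search. For the second kind, compute in each component the supremum of the costs of paths from $w$ to $u$. It is infinite if such a path can pass through a cycle that is positive in this component. Otherwise it is a longest-path value in the acyclic graph of strongly connected components.

So $\gamma$ is an NP certificate for $v\not\trianglelefteq W$. Hardness again follows from [12]. ∎

## 5 Action Pruning via the NWR

We now state what these results mean for reductions. Let $s$ be a state with at least two outgoing edges. An edge leaving $s$ is *redundant* if deleting it changes no value, for any valuation and any budget.

Subdivide each edge $e$ leaving $s$ by a new state $s_e$, placing its cost on the second half. This does not change the values of the old vertices.

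**Proposition 1.** *Suppose every cycle has non-zero cost. An edge $e$ leaving $s$ is redundant if and only if $s_e\trianglelefteq\{s_{e'}\mid e'\ne e\}$.*

*Proof.* The edges of cost zero form an acyclic graph. By induction on the budget and on this graph, the equations (1) have a unique solution with the prescribed values at sinks and at budgets outside $\mathbb N^d$. This holds both before and after deleting $e$. Thus $e$ is redundant exactly when the old values satisfy the new equation at $s$, for all valuations and budgets. That is the stated relation. ∎

In particular, redundancy is in coNP for MDPs with one cost and no cycle of cost zero. With two costs, we obtain the following.

**Corollary 2.** *For marked MDPs, it is undecidable whether an edge is redundant and whether two states are equivalent under $\sim$. Moreover, no proof system with a recursively enumerable set of derivable statements is both sound and complete for the NWR, for redundancy, or for equivalence on marked MDPs.*

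*Proof.* We use the gadget from [5] that reduces the NWR to equivalence. Given $v$ and $w$, add a state $s$ with unmarked edges to $v$ and $w$, and a state $s'$ with a single unmarked edge to $w$. Then $v\trianglelefteq w$ holds if and only if $(s,v)$ is redundant, and also if and only if $s\sim s'$. By Theorem 1, all three properties are $\Pi^0_1$-hard. None of them is therefore recursively enumerable. ∎

## 6 Conclusions

We have determined when graph-based reductions that preserve cost-bounded reachability for all budgets can be decided, for trivially parametric models with non-negative costs. One cost leaves the NWR in coNP, and the same relation then serves cost bounds, discounting and simultaneous percentile constraints. Markov chains stay in coNP with any number of costs. In MDPs, a step bound together with a bound on marked edges already makes exact reduction undecidable.

Our undecidability proof concerns exact comparison, and the advantage of $v$ in Lemma 3 can be very small. We do not know whether the largest possible advantage, over all valuations and budgets, can be approximated to a given precision. This would be a graph-based counterpart of the regret questions studied for robust MDPs [6]. It would also be useful to extend the inference rules of [5] to costs, using Theorem 2 as the exact reference.

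## A Proof of Lemma 1

Take a deterministic machine with a two-way infinite tape. Let $\Gamma$ be its set of cell contents, where the scanned cell also records the control state. Let $\square\in\Gamma$ be the blank, and let $\iota\in\Gamma$ be the initial content of the scanned cell. One step of the machine applies a local function $f:\Gamma^3\to\Gamma$ to every cell and its two neighbours. We may assume that a particular content $h$ appears if and only if the machine halts.

Let $Q=\Gamma\uplus\Gamma^2\uplus\{o,\triangleleft,\triangleright\}$. Define a partial operation $*$ on $Q$ as follows, for $a,b,a'\in\Gamma$:

$$
\begin{gathered}
\triangleleft*\triangleright=\iota,\qquad a*b=(a,b),\qquad\triangleleft*a=(\square,a),\qquad a*\triangleright=(a,\square),\\
(a,b)*(b,a')=f(a,b,a'),\qquad\triangleleft*(\square,a)=f(\square,\square,a),\qquad(a,\square)*\triangleright=f(a,\square,\square).
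\end{gathered}
$$

We build a triangular table. Row $0$ is the word $o$. Row $t+1$ consists of $\triangleleft$, then the products of consecutive entries of row $t$, and then $\triangleright$. Thus row $1$ is $\triangleleft\,\triangleright$ and row $2$ is $\triangleleft\,\iota\,\triangleright$. By induction, the inner entries of row $2s+2$ are the cells $-s,\dots,s$ after $s$ steps. The inner entries of the odd rows lie in $\Gamma^2$. So $h$ occurs in the table exactly when the machine halts.

Number the entries of row $t$ by $t,\dots,2t$. An inner entry $j$ of row $t+1$ is then the product of the entries $j-2$ and $j-1$ of row $t$. We take the following rules:

- $(p*q;\ p,2;\ q,1)$, whenever $p*q$ is defined;
- $(\triangleleft;\ p,1;\ p,1)$, for $p\in\{o,\triangleleft\}$;
- $(\triangleright;\ p,2;\ p,2)$, for $p\in\{o,\triangleright\}$.

The symbol $o$ occurs only in row $0$, and $\triangleleft,\triangleright$ occur only at the ends of the other rows. Induction on $t$ now shows that $(q,t,j)$ is derivable if and only if $q$ is entry $j$ of row $t$. Hence the system accepts if and only if the machine halts. ∎
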